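\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[margin=1.02in]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\Prox}{{\rm Prox}}
\newcommand{\Rem}{{\rm Rem}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ol}{\overline}

\title{{\Large\bf The Sharp Order of Semismoothness in Dual Newton Methods for Perturbed-Node Graphical Lasso Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inner solver of the proximal point dual Newton algorithm for the group graphical Lasso converges quadratically because the proximal mapping of the regularizer is strongly semismooth. The time-varying graphical Lasso has been proposed as a further application of this algorithm. We show that for its perturbed-node regularizer, with any positive penalty parameters, strong semismoothness holds for $K=2$ graphs but fails for $K\geq3$ graphs on $p\geq5$ nodes. The proximal mapping is semismooth of order $\gamma_N=2^N/(2^{N+1}-1)$, where $N$ is the dimension of a polytope of multipliers, and explicit examples show that this exponent is optimal for every $N\geq1$. For $p\geq9$ and $K\geq3$ the worst-case order is $\frac12+2^{-\Theta(pK)}$, and no surrogate Jacobian improves it. Consequently, the worst-case local order of one exact dual Newton step is $1+\gamma_N$, although the step is quadratic on average over starting points. The order $1+\tau$ known for the group graphical Lasso under an inexact Newton test with parameter $\tau$ remains valid locally, in all dimensions, when $\tau\leq1/2$. For each $\tau\in(1/2,1)$ it fails, in large enough dimension, along some sequence that the test admits.
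\end{abstract}

{\small
\begin{center}
\parbox{0.95\hsize}{{\bf Keywords.}\; Time-Varying Graphical Lasso, Perturbed-Node Penalty, Semismooth Newton Method, Order of Semismoothness}
\end{center}
\begin{center}
\parbox{0.95\hsize}{{\bf AMS Subject Classification.}\; 49J52, 49M15, 90C25, 90C31.}
\end{center}}

\section{Introduction}\label{sec:intro}
Let $S^{(1)},\ldots,S^{(K)}$ be the empirical covariance matrices of $p$ Gaussian variables observed in $K$ consecutive periods. We study the estimator of the $K$ precision matrices given by
\begin{equation}\label{model}
\min_{\Theta}~\sum_{k=1}^K\Big(-\log\det\Theta^{(k)}+\langle S^{(k)},\Theta^{(k)}\rangle\Big)+\cP(\Theta),
\end{equation}
where $\Theta=(\Theta^{(1)},\ldots,\Theta^{(K)})$ is a tuple of symmetric matrices and $\cP$ is convex. In the time-varying graphical Lasso of Hallac et al.\ \cite{hallac}, the regularizer is
\begin{equation}\label{reg}
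\cP(\Theta)=\lambda_1\sum_{k=1}^K\sum_{a\neq b}|\Theta^{(k)}_{ab}|+\lambda_2\sum_{k=1}^{K-1}\psi\big(\Theta^{(k+1)}-\Theta^{(k)}\big),\qquad \lambda_1,\lambda_2>0,
\end{equation}
and the penalty $\psi$ describes how the network is expected to evolve. When a few nodes may rewire all of their edges at once, one uses the row-column overlap norm of Mohan et al.\ \cite{mohan},
\begin{equation}\label{psi}
\psi(D)=\min\Big\{\sum_{a=1}^p\|V_{\cdot a}\|~\Big|~V\in\mathbb{R}^{p\times p},\ V+V^T=D\Big\}.
\end{equation}
We call \eqref{reg} with this choice of $\psi$ the \emph{perturbed-node (PN) regularizer}.

For problem \eqref{model} with the group graphical Lasso (GGL) regularizer of \cite{danaher}, Zhang, Zhang, Sun, and Toh \cite{zzst} developed a proximal point dual Newton algorithm (PPDNA). Their analysis has two ingredients. The outer iterations converge linearly because the solution mapping is locally Lipschitz continuous, and this holds for every convex positively homogeneous regularizer. The inner iterations converge with order $1+\tau$, for any chosen $\tau\in(0,1]$, because $\Prox_{\cP}$ is strongly semismooth with respect to a surrogate Jacobian \cite[Propositions 2.1 and 4.1]{zzst}. In \cite[Section 4.4]{zzst} they propose to carry the analysis over to the regularizers \eqref{reg}, on condition that the proximal mapping can be computed and a surrogate Jacobian can be found.

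Such Jacobians are known for the fused Lasso \cite{lst}, the clustered Lasso \cite{llst}, and the sparse group Lasso \cite{sgl}. The same approach was recently applied to clustered multiple graphical models \cite{wll}. These cases rest on decomposition formulas for the proximal mapping, and we know of no such formula for the PN regularizer. General theory gives much less. Bolte, Daniilidis, and Lewis \cite{bdl} proved that a Lipschitz semialgebraic mapping is semismooth of some unspecified positive order at each point. Chen, Ma, and Sun \cite{cms} constructed slices of the positive semidefinite cone whose projections have arbitrarily small order, in contrast with the strongly semismooth projection onto the cone itself \cite{sunsun}. Their sets are designed for that purpose, and they raise the question of bounding the order from below. To our knowledge, the order has not been determined for the PN regularizer, and its strong semismoothness has been neither proved nor refuted.

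Our goal is to determine how far the analysis of \cite{zzst} extends to the PN regularizer. The answer depends on an ambiguity in \eqref{psi}: the change of an edge can be attributed to either of its endpoints. The optimal attributions form a polytope of multipliers, whose dimension we denote by $N$. Define
\begin{equation}\label{gamma}
\gamma_N:=\frac{2^N}{2^{N+1}-1}=\frac12+\frac1{2^{N+2}-2},\qquad\hbox{so that}\qquad \gamma_0=1,\quad\gamma_1=\frac23,\quad\gamma_2=\frac47,\quad\ldots
\end{equation}
Our contributions are the following.

\begin{itemize}[topsep=2pt,itemsep=0ex,leftmargin=4ex]
\item[1.] For every $N\geq1$ and all $\lambda_1,\lambda_2>0$, we construct a point with an $N$-dimensional multiplier polytope at which the proximal mapping of the PN regularizer has no order of semismoothness above $\gamma_N$, for any surrogate Jacobian (Theorem \ref{th-lower}). The case $N=1$ needs only $p\geq5$ and $K\geq3$. For $p\geq9$ and $K\geq3$, one can take $N$ proportional to $pK$.
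\item[2.] We give a surrogate Jacobian and prove the matching order $\gamma_N$, with no nondegeneracy or strict complementarity assumption (Theorem \ref{th-upper}). The proof covers every latent group norm composed with a linear map. For the PN regularizer with $K=2$ the order is one regardless of $N$ (Proposition \ref{prop-two}), so three graphs is the exact threshold.
\item[3.] We deduce that $1+\gamma_N$ is the sharp local order of an exact dual Newton step. The inner order $1+\tau$ of \cite{zzst} holds locally in all dimensions for $\tau\leq1/2$. For each $\tau\in(1/2,1)$ it fails on some instance, along an infinite sequence that passes the residual test and the line search (Theorems \ref{th-newton-upper} and \ref{th-newton-lower}). We also show that the Lipschitz property of the solution mapping improves to a first order expansion with remainder of order $1+\gamma_N$, and that this is sharp for $N\geq 1$ (Theorem \ref{th-solution}).
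\end{itemize}

Several tools come from earlier work. Chains of repeated squaring are a standard source of degenerate examples in conic optimization \cite{sturm,cms}; here the difficulty is to produce one inside a fixed regularizer. Defining a surrogate Jacobian through possibly nonunique multipliers goes back to Han and Sun \cite{hansun}, and the multiplier description of latent group norms is found in \cite{ojv}.

Section \ref{sec:pre} collects preliminaries. Section \ref{sec:upper} proves the order $\gamma_N$, and section \ref{sec:lower} constructs the examples. Section \ref{sec:newton} draws the consequences for the PPDNA, and section \ref{sec:conclusion} concludes.

\vspace{2mm}
\noindent{\it Notation.}
\begin{itemize}[topsep=1pt,itemsep=-.3ex,leftmargin=3ex]
\item $\mathbb{S}^p$ is the space of symmetric $p\times p$ matrices with the trace inner product. Inverses and positive definiteness of tuples in $(\mathbb{S}^p)^K$ are understood blockwise.
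\item $\mathbb{E}$ is a Euclidean space, $\|\cdot\|$ is the Euclidean norm, $\circ$ is the entrywise product, and $V_{\cdot a}$ is column $a$ of $V$.
\item $F'(y)$, $F'(y;d)$, and $\partial F(y)$ are the derivative, the directional derivative, and the Clarke generalized Jacobian \cite{clarke} of a mapping $F$.
\item The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the instance and the base point.
\end{itemize}

\section{Preliminaries}\label{sec:pre}
We use three groups of standard facts.

First, a proximal mapping $F=\Prox_{\cP}$ is firmly nonexpansive, and $F(x+g)=x$ exactly when $g\in\partial\cP(x)$ \cite{rw}. The elements of $\partial F(y)$ are self-adjoint with eigenvalues in $[0,1]$. If $\cP$ is the support function of a closed convex set, then $\|F\|$ is the distance to that set and $F=\nabla\frac12\|F\|^2$. Hence $F'(y)F(y)=F(y)$ wherever $F'(y)$ exists.

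Second, Hoffman's bound \cite{hoffman} states that the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation of the system at that point. The constant does not depend on the right-hand side.

Third, a semialgebraic mapping is continuously differentiable on an open set of full measure. For a continuous semialgebraic function there is a number $M_0$ such that every line parallel to a coordinate axis splits into at most $M_0$ intervals on which the function is monotone \cite{vdd}. All proximal mappings below are semialgebraic by the Tarski--Seidenberg theorem.

\subsection{Orders of semismoothness}
Let $F:\mathbb{E}\to\mathbb{E}$ be Lipschitz continuous. Given a base point $\bar y$ and a linear operator $\cW$, put
$$
\Rem(y,\cW):=F(y)-F(\bar y)-\cW[y-\bar y].
$$
A \emph{surrogate Jacobian} of $F$ is a nonempty compact valued, upper semicontinuous multifunction $\cK$ such that, at every base point, $\Rem(y,\cW)=o(\|y-\bar y\|)$ uniformly in $\cW\in\cK(y)$. Following \cite{qisun,lst}, $F$ is \emph{$\gamma$-order semismooth} at $\bar y$ with respect to $\cK$ if it is directionally differentiable at $\bar y$ and
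\begin{equation}\label{def-ss}
\|\Rem(y,\cW)\|\leq C\|y-\bar y\|^{1+\gamma}
\end{equation}
for all $y$ near $\bar y$ and all $\cW\in\cK(y)$. Strong semismoothness is the case $\gamma=1$. The next lemma records two familiar facts in the form we need.

\begin{lemma}\label{lem-basic}
Let $\gamma>0$ and let $\mathbb{B}$ be an open ball centered at $\bar y$.
\begin{itemize}[topsep=1pt,itemsep=-.3ex,leftmargin=5ex]
\item[(a)] If $\cK$ is a surrogate Jacobian and \eqref{def-ss} holds for all $y\in\mathbb{B}$ and $\cW\in\cK(y)$, then it holds for all $y\in\mathbb{B}$ and $\cW\in\partial F(y)$.
\item[(b)] If \eqref{def-ss} holds with $\cW=F'(y)$ for almost every $y\in\mathbb{B}$, then $F$ is directionally differentiable at $\bar y$ and
$$
\|F(y)-F(\bar y)-F'(\bar y;y-\bar y)\|\leq (C/\gamma)\|y-\bar y\|^{1+\gamma},\quad\forall\,y\in\mathbb{B}.
$$
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $F$ be differentiable at $y\in\mathbb{B}$ and put $d=y-\bar y$. Choose $\cW_t\in\cK(y+td)$ and a cluster point $\cW\in\cK(y)$ as $t\downarrow0$. The defining property of $\cK$ at the base point $y$ gives $\cW[d]=F'(y)d$. Thus \eqref{def-ss} holds for $F'(y)$, and it is preserved by limits and convex combinations.

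(b) For almost every $d\in\mathbb{B}-\bar y$, the quotient $\delta_t(d)=(F(\bar y+td)-F(\bar y))/t$ satisfies $\|\frac{d}{dt}\delta_t(d)\|\leq Ct^{\gamma-1}\|d\|^{1+\gamma}$ for almost every $t\in(0,1]$. Hence
$$\|\delta_t(d)-\delta_{t'}(d)\|\leq(C/\gamma)\,t^\gamma\|d\|^{1+\gamma},\qquad 0<t'<t\leq1.$$
By continuity this holds for all $d\in\mathbb{B}-\bar y$. So $\delta_{t'}(d)$ converges as $t'\downarrow0$, and $t=1$ gives the estimate.
\end{proof}

\subsection{Multipliers of the regularizer and a generalized Jacobian}
Let $E$ and $J$ be finite sets. Let $A:\mathbb{E}\to\mathbb{R}^E$ be linear, and let $B\in\mathbb{R}^{E\times J}$ be nonnegative with no zero row. We consider
\begin{equation}\label{general}
\cP(x)=\max\big\{\langle z,Ax\rangle~\big|~z\in\mathbb{R}^E,\ B^T(z\circ z)\leq\mathbf{1}\big\}.
\end{equation}
When $B$ has entries in $\{0,1\}$, this is a latent group norm \cite{ojv} of $Ax$. The feasible set is compact and Slater's condition holds. Therefore a feasible $z$ is a maximizer exactly when some $\mu\in\mathbb{R}^J$ satisfies
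\begin{equation}\label{kkt}
Ax=z\circ B\mu,\qquad\mu\geq0,\qquad \mu_i=0\ \hbox{ whenever }\ (B^T(z\circ z))_i<1.
\end{equation}
As in every convex program, the set $\Lambda(x)$ of these multipliers is the same for all maximizers $z$. It is a polytope, since \eqref{kkt} gives $\sum_i\mu_i=\cP(x)$. We define
$$
N(x):=\dim\Lambda(x).
$$
This number is unchanged when $x$ or $\cP$ is multiplied by a positive scalar. The subgradients of $\cP$ at $x$ are the vectors $A^*z$ with $z$ a maximizer. Thus, for $F=\Prox_{\cP}$, we have $x=F(y)$ exactly when $y=x+A^*z$ for some feasible $z$ and some $\mu$ satisfying \eqref{kkt}. We then call $(z,\mu)$ a \emph{KKT pair for $y$}.

The PN regularizer is of this form. Indeed,
\begin{equation}\label{psi-dual}
\psi(D)=\max\big\{\tfrac12\langle Z,D\rangle~\big|~Z\in\mathbb{S}^p,\ \|Z_{\cdot a}\|^2\leq1,\ a=1,\ldots,p\big\},
\end{equation}
and for this maximum the conditions \eqref{kkt} read
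\begin{equation}\label{kkt-node}
D_{ab}=(\mu_a+\mu_b)Z_{ab}\ \ \forall\,a,b,\qquad\mu\geq0,\qquad\mu_a=0\ \hbox{ whenever }\ \|Z_{\cdot a}\|<1.
\end{equation}
To verify \eqref{psi-dual}, note that $\frac12\langle Z,D\rangle=\langle Z,V\rangle\leq\sum_a\|V_{\cdot a}\|$ for feasible $Z$ and $V$, with equality for $V=Z\,{\rm Diag}(\mu)$ under \eqref{kkt-node}. So $\mu_a$ is the amount of change attributed to node $a$.

Write $D^{(k)}=\Theta^{(k+1)}-\Theta^{(k)}$. In \eqref{general}, the PN regularizer has \emph{$\ell_1$ rows} $2\lambda_1\Theta^{(k)}_{ab}$ for $a<b$, each with its own constraint $z_e^2\leq1$ and a unique multiplier. It also has \emph{node rows} $\lambda_2D^{(k)}_{ab}$ for $a<b$ and $\lambda_2D^{(k)}_{aa}/2$, with the constraints of \eqref{psi-dual}. Up to the factor $\lambda_2$, their multipliers are those of \eqref{kkt-node}.

\begin{lemma}\label{lem-dim}
For the PN regularizer, $N(\Theta)\leq(K-1)\lfloor p/2\rfloor$ for every $\Theta$.
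\end{lemma}
\begin{proof}
Fix $k$ and a maximizer $Z$ for $D^{(k)}$. The difference $\delta$ of two multipliers satisfies $\delta_a+\delta_b=0$ whenever $Z_{ab}\neq0$. On each connected component of the graph of $Z$, it is therefore determined by one value. If $a$ is an isolated node, then either $Z_{aa}\neq0$ or column $a$ is zero, and $\delta_a=0$ in both cases. There are at most $\lfloor p/2\rfloor$ other components.
\end{proof}

We now define a generalized Jacobian of $F=\Prox_{\cP}$. Given a KKT pair $(z,\mu)$, put $m=B\mu$, $I=\{i\,|\,\mu_i>0\}$, and $E_+=\{e\,|\,m_e>0\}$. Define the subspace
$$
L:=\big\{(\xi,\eta)\in\mathbb{E}\times\mathbb{R}^J~\big|~(A\xi)_e=0\ \ \forall\,e\notin E_+,\quad\eta_i=0\ \ \forall\,i\notin I\big\}
$$
and the linear functionals $T_e(\xi,\eta):=(A\xi)_e-z_e(B\eta)_e$. For $d\in\mathbb{E}$, let $\cW_{z,\mu}[d]$ be the $\xi$-part of a solution of the least squares problem
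\begin{equation}\label{def-W}
\min_{(\xi,\eta)\in L}~\|\xi-d\|^2+\sum_{e\in E_+}\frac{T_e(\xi,\eta)^2}{m_e}.
\end{equation}
Minimizing the sum over $\eta$ leaves a positive semidefinite quadratic form in $\xi$ on a subspace. So $\cW_{z,\mu}$ is a well defined self-adjoint linear operator with eigenvalues in $[0,1]$. Let $\widehat\partial F(y)$ consist of all limits of operators $\cW_{z^n,\mu^n}$, where $(z^n,\mu^n)$ is a KKT pair for $y^n$ and $y^n\to y$. This multifunction is nonempty valued and bounded, and its graph is closed. Hence it is compact valued and upper semicontinuous.

\section{Order of semismoothness of the proximal mapping}\label{sec:upper}
In this section $\cP$ is any function of the form \eqref{general} and $F=\Prox_{\cP}$. Fix $\bar y$ and put $\bar x=F(\bar y)$.

To prove an $O(\cdot)$ estimate near $\bar y$, it suffices to show that every sequence $y\to\bar y$, $y\neq\bar y$, with any KKT pairs $(z,\mu)$, has a subsequence along which the estimate holds. We fix such a sequence, suppress its index, and pass to subsequences freely. Constants may depend on the subsequence. Write
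$$
x=F(y),\qquad h=\|y-\bar y\|,\qquad\Delta x=x-\bar x,\qquad\Delta g=(y-x)-(\bar y-\bar x).
$$
Then $\|\Delta x\|\leq h$ and $\|\Delta g\|\leq h$. We may assume that $I$, and hence $E_+$ and $L$, are constant, and that $(z,\mu)\to(\bar z,\bar\mu)$. The limit is a KKT pair for $\bar y$. Put $\zeta=z-\bar z$, so that $\Delta g=A^*\zeta$. We may also assume that the sign ($+$, $-$, or $0$) of each $\zeta_e$ is constant. All sums over $e$ in this section run over $E_+$. For $e\notin E_+$ we have $(Ax)_e=(A\bar x)_e=0$ and $B_{ei}=0$ for all $i\in I$.

The constraints indexed by $I$ are active at both $z$ and $\bar z$. Therefore
\begin{equation}\label{active}
\sum_e(2\bar z_e\zeta_e+\zeta_e^2)(B\eta)_e=0\quad\hbox{for every $\eta$ supported in $I$}.
\end{equation}
For $q=(\xi,\eta)\in L$ define
$$
U_e(q):=(A\xi)_e-\bar z_e(B\eta)_e=T_e(q)+\zeta_e(B\eta)_e,\qquad\ell(q):=\sum_e\zeta_e^2(B\eta)_e.
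$$
The functionals $U_e$ do not vary along the sequence. By \eqref{active},
\begin{equation}\label{identity}
\langle\Delta g,\xi\rangle=\sum_e\zeta_eU_e(q)-\tfrac12\ell(q)=\sum_e\zeta_eT_e(q)+\tfrac12\ell(q),\quad\forall\,q=(\xi,\eta)\in L.
\end{equation}
Note also that $(x,\mu)\in L$, $T_e(x,\mu)=0$, and $U_e(x,\mu)=m_e\zeta_e$.

\begin{lemma}\label{lem-calm}
We have $\zeta_e=O(h)$ for all $e\in E_+$. Moreover, there is $\mu^0\in\Lambda(\bar x)$, supported in $I$ and varying along the sequence, with $\|\mu-\mu^0\|=O(h)$.
\end{lemma}
\begin{proof}
Let $q^1=(x^1,\mu^1)\in L$ come from the first term of the sequence. The fixed number $U_e(q^1)=m^1_e\zeta^1_e$ has the same sign as $\zeta_e$. So \eqref{identity} with $q=q^1$ gives
$$
c\sum_e|\zeta_e|\leq\sum_e\zeta_eU_e(q^1)=\langle\Delta g,x^1\rangle+\tfrac12\ell(q^1)\leq Ch+C\sum_e\zeta_e^2.
$$
Since $\zeta\to0$, the first claim follows.

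Next consider the linear system $\mu'\geq0$, ${\rm supp}\,\mu'\subseteq I$, $\bar z\circ B\mu'=A\bar x$. It is solved by $\bar\mu$, and all its solutions lie in $\Lambda(\bar x)$. At $\mu'=\mu$ the only residuals are $\bar z_em_e-(A\bar x)_e=(A\Delta x)_e-m_e\zeta_e=O(h)$ for $e\in E_+$. Hoffman's bound gives $\mu^0$.
\end{proof}

The next lemma bounds the remainder by the energy of an arbitrary test vector.

\begin{lemma}\label{lem-compare}
Let $\hat\mu$ be supported in $I$ with $\bar z\circ B\hat\mu=A\bar x$. Put $\nu=B(\mu-\hat\mu)$ and
$$
Q(q):=\|\xi\|^2+\sum_e\frac{(T_e(q)-\nu_e\zeta_e)^2}{m_e},\qquad q=(\xi,\eta)\in L.
$$
Then, with $C$ independent of $\hat\mu$ and $q$,
\begin{equation}\label{compare}
\|\Rem(y,\cW_{z,\mu})\|^2\leq C\big(Q(q)+h^4+h^3\|\nu\|\big),\quad\forall\,q\in L.
\end{equation}
\end{lemma}
\begin{proof}
Put $\hat m=B\hat\mu$. The vector $(\Delta x,\mu-\hat\mu)$ lies in $L$, and $T_e$ takes the value $\hat m_e\zeta_e$ on it. In \eqref{def-W} with $d=y-\bar y$, write the unknown as $(\Delta x,\mu-\hat\mu)+q$ with $q=(\xi,\eta)$. By \eqref{identity}, the objective becomes
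$$
\|\xi-\Delta g\|^2+\sum_e\frac{(T_e(q)+\hat m_e\zeta_e)^2}{m_e}=Q(q)-\ell(q)+\hbox{terms independent of $q$}.
$$
So if $q^*=(\xi^*,\eta^*)$ minimizes $Q-\ell$ on $L$, then $\xi^*=-\Rem(y,\cW_{z,\mu})$.

We now bound $\ell$. By \eqref{active}, $\ell(q)$ depends only on $\bar z\circ B\eta$. There is $\eta'$ supported in $I$ with $\bar z\circ B\eta'=\bar z\circ B\eta$ and $\|\eta'\|\leq C\|\bar z\circ B\eta\|$. Lemma \ref{lem-calm} then gives $|\ell(q)|\leq Ch^2\|\bar z\circ B\eta\|$. Eventually $|\bar z_e|\leq2|z_e|$ for all $e$. Since $m$ is bounded,
$$
|z_e(B\eta)_e|=|(A\xi)_e-T_e(q)|\leq C\big(\sqrt{Q(q)}+h\|\nu\|\big),\qquad e\in E_+.
$$
Hence $|\ell(q)|\leq\frac12Q(q)+\beta$ for all $q\in L$, where $\beta=C(h^4+h^3\|\nu\|)$. It follows that
$$
\tfrac12Q(q^*)-\beta\leq Q(q^*)-\ell(q^*)\leq Q(q)-\ell(q)\leq\tfrac32Q(q)+\beta.
$$
As $\|\xi^*\|^2\leq Q(q^*)$, this proves \eqref{compare}.
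\end{proof}

Order can be lost when some multipliers tend to zero more slowly than $h$. The proof of the next theorem shows that they occupy at most $N$ scales, and separates them at the most favorable gap.

\begin{theorem}\label{th-upper}
Let $\cP$ be of the form \eqref{general}, $F=\Prox_{\cP}$, $\bar y\in\mathbb{E}$, and $N=N(F(\bar y))$.
\begin{itemize}[topsep=1pt,itemsep=-.3ex,leftmargin=5ex]
\item[(a)] $\widehat\partial F$ is a surrogate Jacobian of $F$, and $F$ is $\gamma_N$-order semismooth at $\bar y$ with respect to both $\widehat\partial F$ and $\partial F$.
\item[(b)] The mean of $\|\Rem(y,F'(y))\|$ over the ball of radius $r$ centered at $\bar y$ is $O(r^2)$ as $r\downarrow0$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) \emph{Step 1: counting scales.} We may assume that all ratios $\mu_i/h$ and $\mu_i/\mu_{i'}$ with $i,i'\in I$ converge in $[0,\infty]$. Call $i\in I$ intermediate if $\mu_i\to0$ and $\mu_i/h\to\infty$. Group the intermediate indices by the relation $\mu_i\asymp\mu_{i'}$. Choose representatives $i_1,\ldots,i_n$ of the groups so that the numbers $s_l:=\mu_{i_l}$ satisfy $s_l/s_{l+1}\to0$.

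We claim that $n\leq N$. The vector $\delta=\mu^0-\bar\mu$ lies in the $N$-dimensional subspace parallel to $\Lambda(\bar x)$, and $\delta_{i_l}=s_l(1+o(1))$. If $n>N$, a nontrivial relation $\sum_lb_l\delta_{i_l}=0$ with fixed coefficients holds on that subspace. Dividing by $s_l$ for the largest $l$ with $b_l\neq0$ and passing to the limit gives $b_l=0$, a contradiction.

\emph{Step 2: choosing a gap.} Put $s_0=h$ and $s_{n+1}=1$. Then
$$
\prod_{l=0}^n\Big(\frac{s_l^2}{s_{l+1}}\Big)^{2^{n-l}}=h^{2^{n+1}},
$$
and the exponents on the left sum to $2^{n+1}-1$. Hence, along a subsequence, there is a fixed $l$ such that $s:=s_l$ and $s_+:=s_{l+1}$ satisfy
\begin{equation}\label{gap}
s^2/s_+\leq h^{2\gamma_n}\leq h^{2\gamma_N}.
\end{equation}
We have $h=O(s)$, $s\to0$, and eventually $s_+\leq1$. Let $I_0=\{i\in I\,|\,\mu_i=O(s)\}$. Then $\mu_i\geq cs_+$ for $i\in I\setminus I_0$, and $\bar\mu$ vanishes on $I_0$. The system ${\rm supp}\,\mu'\subseteq I\setminus I_0$, $\bar z\circ B\mu'=A\bar x$ is solved by $\bar\mu$, and $\mu$ violates it by $O(s)$. So it has a solution $\hat\mu$ with $\|\mu-\hat\mu\|=O(s)$. We use this $\hat\mu$ in Lemma \ref{lem-compare}, so that $\|\nu\|=O(s)$.

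\emph{Step 3: a test vector.} Let $E_0=\{e\in E_+\,|\,B_{ei}=0\ \forall\,i\in I\setminus I_0\}$. For $e\in E_0$ we have $\nu_e=m_e=O(s)$, and for $e\in E_+\setminus E_0$ we have $m_e\geq cs_+$. Consider the following system in $q=(\xi,\eta)\in L$:
$$
U_e(q)=m_e\zeta_e,\qquad0\leq(B\eta)_e\leq m_e,\qquad e\in E_0.
$$
Only its right-hand side varies along the sequence. It is solved by $(x,\mu)$, and $q=0$ violates it by $O(sh)$. By Hoffman's bound it has a solution with $\|q\|=O(sh)$.

For this $q$ and $e\in E_0$ we have $T_e(q)-\nu_e\zeta_e=-\zeta_e(B\eta)_e$. The corresponding term of $Q(q)$ is thus at most $\zeta_e^2(B\eta)_e=O(sh^3)$. For $e\in E_+\setminus E_0$ the term is $O(s^2h^2/s_+)$, and $\|\xi\|^2=O(s^2h^2)$. Since $h=O(s)$, inequalities \eqref{compare} and \eqref{gap} yield
$$
\|\Rem(y,\cW_{z,\mu})\|^2=O(h^2s^2/s_+)=O(h^{2+2\gamma_N}).
$$
So \eqref{def-ss} holds with $\gamma=\gamma_N$ for all $y$ near $\bar y$ and all $\cW_{z,\mu}$. By continuity of $F$ it holds for all $\cW\in\widehat\partial F(y)$. As $\bar y$ is arbitrary, $\widehat\partial F$ is a surrogate Jacobian. Lemma \ref{lem-basic} gives the remaining assertions.

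(b) Define the locally Lipschitz semialgebraic function $\omega(y):=\langle x+\bar x,\Delta g\rangle$. Applying \eqref{identity} to $(x,\mu)$ and to $(\bar x,\mu^0)$, and using Lemma \ref{lem-calm}, we obtain
$$
\omega(y)=\tfrac12\sum_e\zeta_e^2\big(B(\mu-\mu^0)\big)_e=O(h^3).
$$
This holds along a subsequence of every sequence, hence in a neighborhood of $\bar y$. If $\cW=F'(y)$ exists, then $\cW$ is self-adjoint and $\cW[x]=x$. Therefore
$$
\nabla\omega(y)=\cW[\Delta g]+(x+\bar x)-\cW[x+\bar x]=\cW[\Delta g+\Delta x]-\Delta x=-\Rem(y,\cW).
$$
On the cube of side $2r$ centered at $\bar y$ we have $|\omega|\leq Cr^3$. So the total variation of $\omega$ on any axis-parallel segment in the cube is at most $2M_0Cr^3$. By Fubini's theorem, each partial derivative of $\omega$ has mean absolute value $O(r^2)$ on the cube, and hence on the inscribed ball.
\end{proof}

With two graphs, the ambiguity of the multipliers does no harm.

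\begin{proposition}\label{prop-two}
For the PN regularizer with $K=2$, the mapping $F$ is strongly semismooth everywhere with respect to $\widehat\partial F$ and $\partial F$.
\end{proposition}
\begin{proof}
Use Lemma \ref{lem-compare} with $\hat\mu=\mu^0$, so that $\|\nu\|=O(h)$. An $\ell_1$ row lies in $E_+$ exactly when its entry of $x$ is nonzero, and then eventually $z_e=\bar z_e=\pm1$. We construct $q=(\xi,\eta)$.

Let $e\in E_+$ be the node row at position $(a,b)$. If $a\neq b$ and both matrices of $x$ vanish there, then $m_ez_e=0$ along the sequence, so $\zeta_e=0$. Otherwise choose one of the two matrices whose $(a,b)$ entry is nonzero (either one if $a=b$), and set that entry of $\xi$ so that $(A\xi)_e=\nu_e\zeta_e$. Let all other entries of $\xi$ be zero, apart from those required by symmetry. Let $\eta$ vanish on the node constraints, and let it equal $z_e(A\xi)_e$ on the constraint of each $\ell_1$ row $e$.

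Then $q\in L$ and $T_e(q)=\nu_e\zeta_e$ for all $e\in E_+$. Thus $Q(q)=\|\xi\|^2=O(h^4)$, and we conclude as in Theorem \ref{th-upper}(a).
\end{proof}

\section{Sharpness for the perturbed-node regularizer}\label{sec:lower}
From now on $\cP$ is the PN regularizer, with arbitrary $\lambda_1,\lambda_2>0$. For $K\geq3$ define
$$
N_*(p,K):=\begin{cases}1,&5\leq p\leq8,\\[1mm] 2\lfloor (p-1)/4\rfloor\,\lfloor (K-1)/2\rfloor-1,&p\geq9.\end{cases}
$$

\subsection{A curve in the graph of the subdifferential}
We construct a curve in the graph of $\partial\cP$ whose primal and dual deviations from the tangent line have a negative inner product. Monotonicity will then keep the curve away from the whole tangent cone. At the base point, $N$ edges change, and each is attributed entirely to one of its endpoints. Along the curve, a small share $\rho_j$ of the $j$-th edge passes to the other endpoint. Short-lived edges link these shares to one another. Such an edge must appear and then disappear, which is why three graphs are needed.

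\begin{proposition}\label{prop-curve}
Let $p\geq5$, $K\geq3$, $1\leq N\leq N_*(p,K)$, and $\gamma=\gamma_N$. For small $t>0$ there are $\Theta(t)$ and $G(t)\in\partial\cP(\Theta(t))$ of the form
$$
\Theta(t)=\ol\Theta+t\,\Xi+R_1(t),\qquad G(t)=\ol G+t\,\Gamma+R_2(t),
$$
where $\ol\Theta$ is positive definite, $\ol G\in\partial\cP(\ol\Theta)$, $N(\ol\Theta)=N$, and
\begin{equation}\label{curve}
\|R_1(t)\|+\|R_2(t)\|=O(t^{1+\gamma}),\qquad\langle R_1(t),R_2(t)\rangle\leq-c\,t^{2+2\gamma}.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: scalars.} Put $\theta=t^{1/(2^{N+1}-1)}$, $\alpha_0=\theta$, and $\rho_0=t$. For $0\leq j<N$ define
$$
\alpha_{j+1}=1-\sqrt{1-\alpha_j^2},\qquad\rho_{j+1}=\rho_j(1-\alpha_j)/\alpha_j.
$$
Let $x_j=t\rho_j(1-\alpha_j)$ for $0\leq j\leq N$. Then
\begin{equation}\label{recursion}
\alpha_j^2+(1-\alpha_{j+1})^2=1,\qquad x_j=t\rho_{j+1}\alpha_j,\qquad0\leq j<N.
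\end{equation}
Since $\alpha_j^2/2\leq\alpha_{j+1}\leq\alpha_j^2$, we have $\alpha_j\asymp\theta^{2^j}$ and $\rho_j\asymp t\,\theta^{1-2^j}$. As $\theta^{2^N}=t^\gamma$, this gives
\begin{equation}\label{sizes}
\alpha_N\asymp\rho_N\asymp t^\gamma,\qquad x_N\asymp t^{1+\gamma},\qquad\rho_j=O(t^\gamma),\qquad x_j=O(t^{1+\gamma}).
\end{equation}

\emph{Step 2: nodes and times.} Let $r=\lfloor(p-1)/4\rfloor$. Choose $4r+1$ distinct nodes $u_0,\ldots,u_{2r-1}$, $v_0,\ldots,v_{2r-1}$, $w$, and read the indices of $u$ and $v$ modulo $2r$. For $0\leq j\leq N$ put
$$
k_j=2\lfloor j/(2r)\rfloor+1+(j\bmod2).
$$
The bound on $N$ gives $1\leq k_j\leq K-1$. For $j<N$ let $\epsilon_j=k_{j+1}-k_j\in\{-1,1\}$ and $f_j=\{u_j,u_{j+1}\}$. Let $\epsilon_N=1$ and $f_N=\{u_N,w\}$. We have $f_{j-1}\neq f_j$ for $1\leq j\leq N$, because $r\geq2$ or $N=1$.

\emph{Step 3: dual matrices and multipliers.} We define $Z^{(k)}\in\mathbb{S}^p$ and $\mu^{(k)}\in\mathbb{R}^p$ for $1\leq k\leq K-1$. Each index $j$ prescribes the following entries of $Z^{(k_j)}$ and $\mu^{(k_j)}$. Entries that no index prescribes are zero.
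\begin{center}
{\small
\begin{tabular}{lcccccc}
\toprule
&\multicolumn{4}{c}{$Z^{(k_j)}$ on the pair}&\multicolumn{2}{c}{$\mu^{(k_j)}$ at the node}\\
\cmidrule(lr){2-5}\cmidrule(l){6-7}
&$f_{j-1}$&$f_j$&$\{u_j,v_j\}$&$\{v_j,w\}$&$u_j$&$v_j$\\
\midrule
$j=0$&--&$\epsilon_0t(1-\alpha_0)$&$\sqrt{1-t^2(1-\alpha_0)^2}$&$0$&$\rho_0$&$0$\\[1mm]
$j\geq1$&$-\epsilon_{j-1}t\alpha_{j-1}$&$\epsilon_jt(1-\alpha_j)$&$\sqrt{1-t^2}$&$t$&$\rho_j$&$1-\rho_j$\\
\bottomrule
\end{tabular}}
\end{center}
Distinct indices with the same time $k$ have the same parity and differ modulo $2r$. So they use distinct nodes $u_j,v_j$. The nodes $u_{j\pm1}$ have the other parity, so they, like $w$, carry no multiplier at time $k$. Hence the prescriptions do not conflict, and columns $u_j$ and $v_j$ of $Z^{(k_j)}$ contain only the entries listed for $j$.

By \eqref{recursion}, these columns have norm one, except that column $v_0$ of $Z^{(k_0)}$ has norm below one. All other columns have norm $O(t)$. Define $D^{(k)}_{ab}=(\mu^{(k)}_a+\mu^{(k)}_b)Z^{(k)}_{ab}$. For small $t$, conditions \eqref{kkt-node} hold, and therefore $\frac12Z^{(k)}\in\partial\psi(D^{(k)})$.

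\emph{Step 4: the curve.} Let $\Theta^{(1)}$ have diagonal entries $pK$, the entry $0$ on the pairs $f_0,\ldots,f_{N-1}$, and the entry $1$ on all other pairs. Put $\Theta^{(k+1)}=\Theta^{(k)}+D^{(k)}$. With $Z^{(0)}=Z^{(K)}=0$, let
$$
G^{(k)}=\lambda_1\Sigma^{(k)}+\tfrac{\lambda_2}{2}\big(Z^{(k-1)}-Z^{(k)}\big),
$$
where the symmetric matrices $\Sigma^{(k)}$ have zero diagonal and are chosen as follows.

On pairs other than $f_0,\ldots,f_{N-1}$, all $D^{(k)}$ have entries in $[0,1]$. So $\Theta$ has entries in $[1,K]$ there, and we let $\Sigma$ equal $1$.

Now let $j<N$. By \eqref{recursion}, the entry on $f_j$ is $\epsilon_jx_j$ in $D^{(k_j)}$ and $-\epsilon_jx_j$ in $D^{(k_{j+1})}$. It is thus $+x_j$ at the earlier of these two consecutive times and $-x_j$ at the later one. This creates an entry $x_j>0$ on $f_j$ in the single matrix $\Theta^{(k)}$ with $k=\max(k_j,k_{j+1})$. There $Z^{(k-1)}-Z^{(k)}$ has the entry $t(1-\alpha_j)+t\alpha_j=t$. We let $\Sigma$ equal $1$, so that $G$ has the entry $\lambda_1+\lambda_2t/2$.

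All remaining entries of $\Theta$ on $f_0,\ldots,f_{N-1}$ are zero, and $Z^{(k-1)}-Z^{(k)}$ is $O(t)$ there. For small $t$ we can choose the entry of $\Sigma$ in $[-1,1]$ so that the entry of $G$ is zero.

With these choices $G(t)\in\partial\cP(\Theta(t))$. Let $(\ol\Theta,\ol G)$ be the limit as $t\downarrow0$. Then $\ol G\in\partial\cP(\ol\Theta)$, and $\ol\Theta$ is positive definite by diagonal dominance.

\emph{Step 5: the expansions.} We read off $R_1$ and $R_2$ pair by pair, using \eqref{sizes}.
\begin{itemize}[topsep=2pt,itemsep=0ex,leftmargin=3ex]
\item On $f_j$ with $j<N$, each entry of $\Theta$ is $O(t^{1+\gamma})$ and each entry of $G$ is affine in $t$. So $R_1=O(t^{1+\gamma})$ and $R_2=0$.
\item On $\{v_j,w\}$, the nonzero entries of $D$ are $t+O(t^{1+\gamma})$ and those of $Z$ equal $t$. Again $R_1=O(t^{1+\gamma})$ and $R_2=0$.
\item On $\{u_j,v_j\}$, the nonzero entries of $D$ are $1+O(t^2)$ or $t+O(t^3)$, and those of $Z$ are $1+O(t^2)$. So $R_1$ and $R_2$ are $O(t^2)$.
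\item On $f_N$, the only nonzero entries of $D$ and $Z$ occur at time $k_N$, where they are $x_N$ and $t-t\alpha_N$. So $R_1^{(k)}$ has the entry $x_N$ for $k>k_N$ and $0$ otherwise. The entry of $R_2^{(k)}$ is $\lambda_2t\alpha_N/2$ for $k=k_N$, its negative for $k=k_N+1$, and $0$ otherwise.
\end{itemize}
All other entries are constant. This proves the first estimate in \eqref{curve}. Counting both symmetric positions of $f_N$, we find
$$
\langle R_1(t),R_2(t)\rangle=-\lambda_2\,t\,\alpha_Nx_N+O(t^4).
$$
Since $t\alpha_Nx_N\asymp t^{2+2\gamma}$ and $\gamma<1$, the second estimate follows.

\emph{Step 6: the dimension.} The limits of the matrices $Z^{(k)}$ are maximizers at $\ol\Theta$. Their only nonzero entries are ones on $\{u_j,v_j\}$ at time $k_j$. By \eqref{kkt-node}, the node multipliers at $\ol\Theta$ are the nonnegative vectors supported on these nodes and times for which $\mu^{(k_j)}_{u_j}+\mu^{(k_j)}_{v_j}$ equals $0$ for $j=0$ and $1$ for $1\leq j\leq N$. They form a cube of dimension $N$.
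\end{proof}

\subsection{The worst-case order of semismoothness}
We state the result with two scaling parameters, which will be needed in section \ref{sec:newton}.

\begin{theorem}\label{th-lower}
Let $p\geq5$, $K\geq3$, and $1\leq N\leq N_*(p,K)$, and take $(\ol\Theta,\ol G)$ from Proposition \ref{prop-curve}. For any $\sigma,\varepsilon>0$, put $F=\Prox_{\sigma\cP}$ and $\ol Y=\varepsilon\ol\Theta+\sigma\ol G$. Then $N(F(\ol Y))=N$, and the following hold at the base point $\ol Y$.
\begin{itemize}[topsep=1pt,itemsep=0ex,leftmargin=5ex]
\item[(a)] $\displaystyle\limsup_{H\to0}~\|F(\ol Y+H)-F(\ol Y)-F'(\ol Y;H)\|\,\big/\,\|H\|^{1+\gamma_N}>0$.
\item[(b)] There are points $Y^n\to\ol Y$, $Y^n\neq\ol Y$, near each of which $F$ is continuously differentiable, such that $\|\Rem(Y^n,F'(Y^n))\|\geq c\|Y^n-\ol Y\|^{1+\gamma_N}$.
\item[(c)] If $\gamma>\gamma_N$, then $F$ is not $\gamma$-order semismooth at $\ol Y$ with respect to any surrogate Jacobian.
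\end{itemize}
\end{theorem}
\begin{proof}
By positive homogeneity, the curve $(\varepsilon\Theta(t),\sigma G(t))$ has all the properties in Proposition \ref{prop-curve} for the regularizer $\sigma\cP$. So we may assume $\sigma=\varepsilon=1$. Then $F(\ol Y)=\ol\Theta$.

By Theorem \ref{th-upper}, $F'(\ol Y;\cdot)$ exists. It is positively homogeneous, and it is firmly nonexpansive as a limit of such mappings. Hence
\begin{equation}\label{cone}
\cC:=\big\{\big(F'(\ol Y;H),\,H-F'(\ol Y;H)\big)~\big|~H\in(\mathbb{S}^p)^K\big\}
\end{equation}
is a cone and is the graph of a monotone operator. Put $\Delta\Theta=\Theta(t)-\ol\Theta$, $\Delta G=G(t)-\ol G$, and $H(t)=\Delta\Theta+\Delta G=O(t)$. We have $F(\ol Y+H(t))-F(\ol Y)=\Delta\Theta$. Dividing by $t$ and letting $t\downarrow0$ gives $F'(\ol Y;\Xi+\Gamma)=\Xi$. Thus $(t\Xi,t\Gamma)\in\cC$.

Let $(\xi,g)\in\cC$ be at distance $\delta$ from $(\Delta\Theta,\Delta G)$. By monotonicity and \eqref{curve},
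$$
0\leq\langle\xi-t\Xi,\,g-t\Gamma\rangle\leq-c\,t^{2+2\gamma_N}+C\delta\,t^{1+\gamma_N}+\delta^2.
$$
Therefore, for some $c'>0$ and all small $t$,
\begin{equation}\label{dist}
{\rm dist}\big((\Delta\Theta,\Delta G),\,\cC\big)\geq c'\,t^{1+\gamma_N}.
\end{equation}
The point of $\cC$ given by $H=H(t)$ is at distance $\sqrt2\,\|\Delta\Theta-F'(\ol Y;H(t))\|$ from $(\Delta\Theta,\Delta G)$. This proves (a).

Recall that $F$ is continuously differentiable on an open set of full measure. If (b) failed, then for every $C>0$ inequality \eqref{def-ss} would hold with $\gamma=\gamma_N$ and $\cW=F'(Y)$ almost everywhere in some ball around $\ol Y$. By Lemma \ref{lem-basic}(b), this contradicts (a). Finally, (c) follows from (b) and Lemma \ref{lem-basic}(a).
\end{proof}

Combining Lemma \ref{lem-dim}, Theorem \ref{th-upper}, Proposition \ref{prop-two}, and Theorem \ref{th-lower} gives the following.

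\begin{corollary}\label{cor-worst}
For the PN regularizer, let $\gamma^*$ be the supremum of the orders $\gamma\leq1$ such that $\Prox_{\cP}$ is $\gamma$-order semismooth everywhere with respect to some surrogate Jacobian. Then $\gamma^*=1$ if $K=2$. If $K\geq3$ and $p\geq5$, then
$$
\tfrac12<\gamma_{(K-1)\lfloor p/2\rfloor}\leq\gamma^*\leq\gamma_{N_*(p,K)}\leq\tfrac23.
$$
In particular, for $K\geq3$ and $p\geq9$, the quantity $-\log_2(\gamma^*-\frac12)$ lies between two absolute positive constants times $pK$.
\end{corollary}

Among the five penalties $\psi$ in \cite[Section 2.1]{hallac}, only \eqref{psi} causes such a loss. The $\ell_1$, $\ell_\infty$, and Laplacian penalties lead to piecewise affine proximal mappings. The columnwise $\ell_2$ penalty leads to a regularizer \eqref{general} with unique multipliers, so that $N=0$.

\section{Consequences for the proximal point dual Newton algorithm}\label{sec:newton}

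\subsection{Local order of the dual Newton method}
We recall the inner solver of \cite[Algorithm 1]{zzst}. Fix $\sigma>0$ and a proximal center $\Theta_c$. The PPDNA keeps two copies of the primal variable, but they are equal after each outer iteration, so we use one center for both. Put $F=\Prox_{\sigma\cP}$. The dual of the proximal subproblem maximizes a concave function $\Upsilon$ with gradient
$$
\nabla\Upsilon(X)=\Phi(X)-F(\Theta_c+\sigma X),\qquad\Phi(X):=\phi^+_\sigma\big(\Theta_c-\sigma(S+X)\big),
$$
where $\phi^+_\sigma(W)=\frac12\big(W+(W^2+4\sigma I_p)^{1/2}\big)$ acts blockwise. The mapping $\Phi$ is analytic, and $\Phi'(X)$ is self-adjoint and negative definite \cite[Proposition 2.3]{zzst}. Let $\ol X$ be the unique maximizer of $\Upsilon$ and put $\ol Y=\Theta_c+\sigma\ol X$.

The method has parameters $\bar\eta\in(0,1)$, $\tau\in(0,1]$, and $\varsigma\in(0,1/2)$. At a point $X$ it selects a generalized Jacobian $\cW$ of $F$ at $Y=\Theta_c+\sigma X$ and sets $\cV=\Phi'(X)-\sigma\cW$. It then finds a direction $D$ with
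\begin{equation}\label{test}
\|\cV[D]+\nabla\Upsilon(X)\|\leq\min\big(\bar\eta,\|\nabla\Upsilon(X)\|^{1+\tau}\big)
\end{equation}
and performs an Armijo search with slope parameter $\varsigma$, starting from the unit step. We call $X+D$ a \emph{successor} of $X$ if $D$ satisfies \eqref{test} and the unit step is accepted. The exact Newton point is $X^+:=X-\cV^{-1}\nabla\Upsilon(X)$.

In this subsection $h=\|X-\ol X\|$. For $X$ near $\ol X$ and $\cW\in\widehat\partial F(Y)\cup\partial F(Y)$, the eigenvalues of $-\cV$ lie in a fixed compact subset of $(0,\infty)$. Since $\Phi'(\ol X)$ is negative definite and $F$ is monotone and Lipschitz continuous,
\begin{equation}\label{concave}
\langle\nabla\Upsilon(X),\ol X-X\rangle\geq ch^2,\qquad\|\nabla\Upsilon(X)\|\asymp h.
\end{equation}
A Taylor expansion of $\Phi$ and the equation $\nabla\Upsilon(\ol X)=0$ give
\begin{equation}\label{newton-error}
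X^+-\ol X=\cV^{-1}\big[\Rem(Y,\cW)+O(h^2)\big].
\end{equation}

\begin{theorem}\label{th-newton-upper}
Let $N=N(F(\ol Y))$. For all $X$ near $\ol X$, all $\cW\in\widehat\partial F(Y)\cup\partial F(Y)$, and all $D$ satisfying \eqref{test}, the unit step is accepted, and
$$
\|X^+-\ol X\|\leq Ch^{1+\gamma_N},\qquad\|X+D-\ol X\|\leq Ch^{1+\min(\tau,\gamma_N)}.
$$
In particular, the local order is $1+\tau$ whenever $\tau\leq1/2$. With $\cW=F'(Y)$, the mean of $\|X^+-\ol X\|$ over the ball of radius $r$ centered at $\ol X$ is $O(r^2)$.
\end{theorem}
\begin{proof}
The estimates follow from Theorem \ref{th-upper} and \eqref{test}--\eqref{newton-error}. Acceptance of the unit step follows by the usual argument \cite{facchinei}, which we include. By Lemma \ref{lem-basic}(b), $\nabla\Upsilon(\ol X+d)$ is a positively homogeneous function of $d$ up to an error $o(\|d\|)$. Integration along the segment from $\ol X$ to $X$ gives
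$$
\Upsilon(\ol X)-\Upsilon(X)=\tfrac12\langle\nabla\Upsilon(X),\ol X-X\rangle+o(h^2).
$$
Since $\|X+D-\ol X\|=o(h)$, we obtain $\Upsilon(X+D)-\Upsilon(X)=\frac12\langle\nabla\Upsilon(X),D\rangle+o(h^2)$. By \eqref{concave}, $\langle\nabla\Upsilon(X),D\rangle\geq ch^2/2$ for small $h$. As $\varsigma<1/2$, the Armijo inequality holds.
\end{proof}

The next theorem shows that the exponent $\gamma_N$ cannot be raised. Part (a) involves only the classical Hessian of $\Upsilon$.

\begin{theorem}\label{th-newton-lower}
Let $p\geq5$, $K\geq3$, and $1\leq N\leq N_*(p,K)$. For any $\lambda_1,\lambda_2,\sigma>0$ and any center $\Theta_c$, there are positive definite $S^{(1)},\ldots,S^{(K)}$ for which $N(F(\ol Y))=N$ and the following hold.
\begin{itemize}[topsep=1pt,itemsep=0ex,leftmargin=5ex]
\item[(a)] There are points $X^n\to\ol X$, $X^n\neq\ol X$, near each of which $\Upsilon$ is twice continuously differentiable, whose exact Newton points satisfy
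$$\|(X^n)^+-\ol X\|\geq c\|X^n-\ol X\|^{1+\gamma_N}.$$
\item[(b)] Let $\tau\in(\gamma_N,1)$ and use Clarke Jacobians. Every $X_0\neq\ol X$ close enough to $\ol X$ starts an infinite sequence $X_j\to\ol X$, in which each $X_{j+1}$ is a successor of $X_j$, such that
$$\limsup_{j\to\infty}\frac{\|X_{j+1}-\ol X\|}{\|X_j-\ol X\|^{1+\tau}}=\infty.$$
\end{itemize}
\end{theorem}
\begin{proof}
Take $(\ol\Theta,\ol G)$ from Proposition \ref{prop-curve}. Put $\Theta_\varepsilon=\varepsilon\ol\Theta$ and
$$
S=\Theta_\varepsilon^{-1}-\ol G-\tfrac2\sigma(\Theta_\varepsilon-\Theta_c),\qquad\ol X=\ol G+\tfrac1\sigma(\Theta_\varepsilon-\Theta_c).
$$
Fix $\varepsilon>0$ so small that $S$ is positive definite. We have $\ol Y=\Theta_\varepsilon+\sigma\ol G$, so $F(\ol Y)=\Theta_\varepsilon$. Also $\Phi(\ol X)=\phi^+_\sigma(\Theta_\varepsilon-\sigma\Theta_\varepsilon^{-1})=\Theta_\varepsilon$. Thus $\ol X$ maximizes $\Upsilon$. Since $\gamma_N<1$, part (a) follows from Theorem \ref{th-lower}(b) and \eqref{newton-error}.

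For (b), work in a ball around $\ol X$ in which Theorem \ref{th-newton-upper} applies and every step at least halves the distance to $\ol X$. By \eqref{concave} and the bound on $\cV$, there is $c_0>0$ such that
\begin{equation}\label{steer}
\hbox{every point within distance $c_0h^{1+\tau}$ of $X^+$ is a successor of $X$.}
\end{equation}
Call $\|X'-\ol X\|/\|X-\ol X\|^{1+\tau}$ the ratio of a step from $X$ to $X'$. We claim that, for every $M\geq1$, every starting point other than $\ol X$ has a finite chain of successors that avoids $\ol X$ and contains a step of ratio at least $M$. Concatenating such chains for $M=1,2,\ldots$ then proves (b).

Suppose that the claim fails for some $M$ and some starting point. By \eqref{steer} we can always avoid $\ol X$, so we can reach points $X\neq\ol X$ with $h$ arbitrarily small. All successors of such an $X$ lie in the ball of radius $r=Mh^{1+\tau}$ around $\ol X$. Consider the points of the ball in \eqref{steer} at distance at least $c_0h^{1+\tau}/2$ from $\ol X$. They fill at least half of that ball. So they fill at least a fixed positive fraction, independent of $h$, of the ball of radius $r$.

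By the mean estimate in Theorem \ref{th-newton-upper}, one of these points, say $X'$, satisfies
$$
\|(X')^+-\ol X\|\leq C_Mr^2\leq C_M'\|X'-\ol X\|^2,
$$
with constants independent of $h$. Since $\tau<1$, the right-hand side is at most $\frac12c_0\|X'-\ol X\|^{1+\tau}$ once $h$ is small. By \eqref{steer}, all points sufficiently close to $\ol X$ are then successors of $X'$. In particular, $X^n$ is a successor of $X'$ for all large $n$. By (a), the exact Newton step from $X^n$ avoids $\ol X$ and has ratio at least $c\|X^n-\ol X\|^{\gamma_N-\tau}$. This exceeds $M$ for large $n$, a contradiction.
\end{proof}

Since $\gamma_N\downarrow1/2$, part (b) applies to every $\tau\in(1/2,1)$, with $K=3$ and $p=O\big(1+\log\frac1{2\tau-1}\big)$. For $\tau\in(2/3,1)$, five nodes suffice.

\subsection{First order expansion of the solution mapping}
Suppose that \eqref{model} has a solution for the data $\ol S$. By \cite[Theorem 3.1]{zzst}, which applies to convex positively homogeneous regularizers, it has a unique solution $\widehat\Theta(S)$ for all $S$ near $\ol S$, and $\widehat\Theta$ is Lipschitz continuous there. The exponent $\gamma_N$ measures how far this can be strengthened.

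\begin{theorem}\label{th-solution}
Let $N=N(\widehat\Theta(\ol S))$. Then $\widehat\Theta$ is directionally differentiable at $\ol S$, and
\begin{equation}\label{expansion}
\widehat\Theta(\ol S+H)=\widehat\Theta(\ol S)+\widehat\Theta'(\ol S;H)+O(\|H\|^{1+\gamma_N}).
\end{equation}
Conversely, if $p\geq5$, $K\geq3$, and $1\leq N\leq N_*(p,K)$, then there is a positive definite $\ol S$ with $N(\widehat\Theta(\ol S))=N$ at which the remainder in \eqref{expansion} is not $o(\|H\|^{1+\gamma_N})$.
\end{theorem}
\begin{proof}
A positive definite $\Theta$ solves \eqref{model} exactly when $G:=\Theta^{-1}-S\in\partial\cP(\Theta)$. Let $(\ol\Theta,\ol G)$ be this pair for $\ol S$, and let $(\Delta\Theta,\Delta G)$ be its increment for $\ol S+H$. With the positive definite operator $\cH[\xi]=\ol\Theta^{-1}\xi\,\ol\Theta^{-1}$, we have
\begin{equation}\label{linearized}
\cH[\Delta\Theta]+\Delta G=-H+O(\|H\|^2).
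\end{equation}
Let $\cC$ be the cone \eqref{cone} for $F=\Prox_{\cP}$ and $\ol Y=\ol\Theta+\ol G$. By Minty's theorem it is the graph of a maximal monotone operator $\mathcal{M}$. Hence $\mathcal{T}(H):=(\cH+\mathcal{M})^{-1}(-H)$ is everywhere defined, single valued, and Lipschitz continuous \cite[Chapter 12]{rw}. It is also positively homogeneous.

By Theorem \ref{th-upper} and Lemma \ref{lem-basic}(b), $(\Delta\Theta,\Delta G)$ lies within $O(\|H\|^{1+\gamma_N})$ of some $(\xi,g)\in\cC$. By \eqref{linearized}, $\cH[\xi]+g=-H+O(\|H\|^{1+\gamma_N})$. So $\xi=\mathcal{T}(H)+O(\|H\|^{1+\gamma_N})$, which proves \eqref{expansion} with $\widehat\Theta'(\ol S;\cdot)=\mathcal{T}$.

For the converse, take the curve of Proposition \ref{prop-curve}, with $\Theta(t)$ scaled down so that $\ol S=\ol\Theta^{-1}-\ol G$ is positive definite. Then $\Theta(t)=\widehat\Theta(\ol S+H)$ for $H=\Theta(t)^{-1}-G(t)-\ol S=O(t)$. Put $\xi=\mathcal{T}(H)$ and $g=-H-\cH[\xi]$, so that $(\xi,g)\in\cC$. By \eqref{linearized}, $\Delta G-g=-\cH[\Delta\Theta-\xi]+O(t^2)$. Since $\gamma_N<1$, inequality \eqref{dist} forces $\|\Delta\Theta-\xi\|\geq c\,t^{1+\gamma_N}$ for small $t$.
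\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
For the PN regularizer with $K\geq3$ and $p\geq5$, no surrogate Jacobian has the quadratic remainder on which the inner analysis of the PPDNA rests. The correct order of semismoothness is $2^N/(2^{N+1}-1)$, where $N$ is the dimension of the ambiguity in attributing changes to nodes. Thus $3/2$ is the best local order of a dual Newton step that holds in all dimensions, and $\tau=1/2$ always delivers it.

The lower bounds are worst-case statements. They concern single exact Newton steps, and infinite sequences whose directions are chosen freely within the residual test. We have not shown that an infinite sequence of exact or conjugate gradient steps can be this slow, and Theorem \ref{th-newton-upper} shows that an exact step is quadratic on average. We have also not addressed the cost of computing $\Prox_{\cP}$ together with a KKT pair, which an implementation based on \eqref{def-W} would require.

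\end{document}
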